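\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ba}{{\mathbf{a}}}
\newcommand{\bc}{{\mathbf{c}}}
\newcommand{\bq}{{\mathbf{q}}}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\bl}{{\boldsymbol{\ell}}}
\newcommand{\bA}{{\mathbf{A}}}
\newcommand{\bB}{{\mathbf{B}}}
\newcommand{\bF}{{\mathbf{F}}}
\newcommand{\bG}{{\mathbf{G}}}
\newcommand{\bH}{{\mathbf{H}}}
\newcommand{\bI}{{\mathbf{I}}}
\newcommand{\bK}{{\mathbf{K}}}
\newcommand{\bM}{{\mathbf{M}}}
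\newcommand{\bN}{{\mathbf{N}}}
\newcommand{\bP}{{\mathbf{P}}}
\newcommand{\bQ}{{\mathbf{Q}}}
\newcommand{\bR}{{\mathbf{R}}}
\newcommand{\bS}{{\mathbf{S}}}
\newcommand{\bX}{{\mathbf{X}}}
\newcommand{\bY}{{\mathbf{Y}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf A Short Proof of the Spectral Stability Test for Safety Filters\\
with Linear Dynamics and One Affine Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This letter gives a short proof of a theorem of Mestres, Mousavi, and Ames on
safety filters built from Control Barrier Functions (CBFs). The theorem
concerns a linear plant, a stabilizing linear nominal controller, and one
affine constraint that holds strictly at the origin. It states that the origin
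of the filtered system is globally exponentially stable if the active-mode
matrix is Hurwitz and its product with the nominal closed-loop matrix has no
negative real eigenvalues. Existing arguments go through a moment problem or
through the frequency domain. We use only that the product has a Hurwitz
square root. From this root we write down a quadratic Lyapunov function and
verify it by direct computation.
\end{abstract}

\section{Introduction}

\PARstart{A}{} safety filter sits between a controller and a plant, and
overrides the commanded input whenever it would violate a control barrier
function (CBF) inequality~\cite{Ames17,Xiao22}. The override keeps the state
safe, but it can destroy the stability that the controller was designed to
provide~\cite{Mestres25}.

Mestres, Mousavi, and Ames~\cite{MMA} found a spectral test that excludes this
for a linear plant, a stabilizing linear controller, and one affine constraint
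that holds strictly at the origin. With linear class $\mathcal{K}$ functions,
the filtered system has a nominal mode and an active mode, whose matrices
$\bA_0$ and $\tilde{\bA}$ differ by rank at most one. By
\cite[Theorem~6]{MMA}, the origin is globally exponentially stable (GES) when
$\tilde{\bA}$ is Hurwitz and no eigenvalue of $\bA_0\tilde{\bA}$ is real and
negative. The proof in~\cite{MMA} combines two earlier results. The
Shorten--Narendra theorem~\cite{SN,KN} supplies a common quadratic Lyapunov
function (CQLF) for the two matrices, and a convergence theorem for piecewise
affine systems~\cite{Pavlov} turns it into GES.

The difficulty lies in the first of these. The proof cited in~\cite{MMA}, due
to King and Nathanson~\cite{KN}, uses convex duality, a reduction to companion
form, and the discrete moment problem. Shorten and Narendra~\cite{SN} instead
convert the eigenvalue condition into the frequency inequality of the circle
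criterion. They then rely on the Kalman--Yakubovich--Popov (KYP) lemma, which
is proved by spectral factorization~\cite{Kalman,Meyer} or by convex
separation~\cite{Rantzer}. Lawan, Carrasco, and Su~\cite{Lawan} recently took
the KYP route for filters of full relative degree. The shortest argument we can
assemble from the literature replaces the KYP lemma by the input-output proof
of the circle criterion~\cite{Sandberg,Zames}. It needs a determinant identity
to reach the frequency inequality, a margin that is uniform in frequency,
Plancherel's theorem for truncated signals, and a passage from $L^2$ bounds to
exponential decay. It does not produce a CQLF.

Our proof has none of these steps. It reads the eigenvalue condition as the
standard condition for $\bA_0\tilde{\bA}$ to have a Hurwitz square root. First,
we show that such a root solves the Lur'e equations of the closed loop in
closed form (Lemma~\ref{lem:lure}). This is the new step, and it needs neither
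controllability nor observability. Second, we obtain \cite[Theorem~6]{MMA} at
full strength by the classical completion of a square
(Theorem~\ref{thm:ges}). Third, we show that, under the same hypotheses, the
resulting inequality also gives the CQLF and the convergence property
that~\cite{MMA} takes from~\cite{KN,Pavlov} (Corollary~\ref{cor:cqlf}). The
only outside tools are two textbook facts about matrices, which we recall with
their proofs. We close with an example in exact arithmetic.

\section{Background}\label{sec:background}

This section describes the closed loop, in the notation of~\cite{MMA}, and
records the two facts.

\subsubsection*{Notation}
Matrices and vectors are real and are written in bold. The identity is $\bI$,
the Euclidean norm is $\norm{\cdot}$, and
$\norm{\bx}_{\bG}^2=\bx^\top\bG\bx$ for $\bG\succ0$. A matrix is Hurwitz if all
its eigenvalues have negative real part. A CQLF for $\bM_1,\bM_2$ is a function
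$\bx^\top\bX\bx$ with $\bX\succ0$ and $\bM_i^\top\bX+\bX\bM_i\prec0$ for
$i=1,2$. The origin is GES if there are $C,\gamma>0$ such that every solution
satisfies $\norm{\bx(t)}\le Ce^{-\gamma t}\norm{\bx(0)}$ for all $t\ge0$.

The plant is $\dot{\bx}=\bA\bx+\bB\bu$, with $\bx\in\real^n$ and
$\bu\in\real^m$. The constraint $\bc^\top\bx+d\ge0$ has relative degree $r$, so
$\ba^\top:=\bc^\top\bA^{r-1}\bB$ is nonzero. Given slopes
$\alpha_1,\dots,\alpha_r>0$, let $\phi(s)=\prod_{i=1}^r(s+\alpha_i)$ and
$\alpha=\phi(0)$. For a nominal controller $-\bK\bx$ and a weight $\bG\succ0$,
the safety filter is
\begin{equation}\label{eq:filter}
\begin{aligned}
  \bu^*(\bx)={}&\arg\min_{\bu\in\real^m}\ \tfrac12\norm{\bu+\bK\bx}_{\bG}^2\\
  &\text{s.t. }\ \bc^\top\phi(\bA)\bx+\ba^\top\bu+\alpha d\ge0 .
\end{aligned}
\end{equation}
The remaining standing hypotheses of~\cite{MMA} amount to the following.

\begin{assumption}\label{as:standing}
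  The matrix $\bA_0:=\bA-\bB\bK$ is Hurwitz, and $d>0$.
\end{assumption}

To write the closed loop, set $\theta=\ba^\top\bG^{-1}\ba$ and
\begin{align*}
  \bv_1&=-\bB\bG^{-1}\ba/\theta, &
  \bv_2^\top&=\bc^\top\phi(\bA)-\ba^\top\bK,\\
  \eta(\bx)&=\bv_2^\top\bx+\alpha d, &
  \tilde{\bA}&=\bA_0+\bv_1\bv_2^\top .
\end{align*}
The constraint in~\eqref{eq:filter} reads $\ba^\top(\bu+\bK\bx)\ge-\eta(\bx)$.
Projection onto this half-space gives
$\bu^*(\bx)+\bK\bx=-\min\{0,\eta(\bx)\}\,\bG^{-1}\ba/\theta$, and therefore
\begin{equation}\label{eq:loop}
  \dot{\bx}=\bA_0\bx+\bv_1\min\{0,\eta(\bx)\}.
\end{equation}
The right-hand side equals $\bA_0\bx$ where $\eta(\bx)\ge0$ and
$\tilde{\bA}\bx+\alpha d\,\bv_1$ elsewhere, so this is system~(5)
of~\cite{MMA}. It is globally Lipschitz, hence solutions are unique and exist
for all time.

\begin{problem}\label{prob:main}
  Under Assumption~\ref{as:standing} and the spectral conditions of
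  \cite[Theorem~6]{MMA}, construct a Lyapunov function for~\eqref{eq:loop}
  directly from $\bA_0$, $\bv_1$, and $\bv_2$.
\end{problem}

We use the two facts below; for the first, see also
\cite[Theorem~1.29]{Higham}.

\begin{fact}\longthmtitle{Square root}\label{fact:root}
  If $\bM\in\real^{n\times n}$ has no eigenvalue in $(-\infty,0]$, then
  $\bM=\bS^2$ for some Hurwitz $\bS\in\real^{n\times n}$.
\end{fact}

Indeed, let $p$ be the Hermite interpolant of $-\sqrt{z}$ (principal branch) at
the eigenvalues of $\bM$, counted with multiplicity. It is real by conjugate
symmetry, and the characteristic polynomial of $\bM$ divides $p(z)^2-z$. Take
$\bS=p(\bM)$.

\begin{fact}\longthmtitle{Sylvester equation}\label{fact:sylvester}
  If $\bM_1$ and $\bM_2$ are Hurwitz, then $\bM_1\bX+\bX\bM_2=-\bY$ if and only
  if $\bX=\int_0^\infty e^{\bM_1t}\bY e^{\bM_2t}\,dt$.
\end{fact}

The two implications follow by integrating the derivatives of
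$e^{\bM_1t}\bX e^{\bM_2t}$ and $e^{\bM_1t}\bY e^{\bM_2t}$ over $[0,\infty)$.

\section{Solution of the Lur'e Equations}\label{sec:lure}

By Fact~\ref{fact:sylvester}, for each $\bl\in\real^n$ the equation
\begin{equation}\label{eq:P}
  \bA_0^\top\bP+\bP\bA_0=-\bl\bl^\top
\end{equation}
has the unique solution
$\bP=\int_0^\infty e^{\bA_0^\top t}\bl\bl^\top e^{\bA_0t}\,dt$, which is
symmetric and positive semidefinite. We look for a vector $\bl$ for which also
\begin{equation}\label{eq:lure}
  2\bP\bv_1=2\bl-\bv_2 .
\end{equation}
Equations \eqref{eq:P}--\eqref{eq:lure} are the classical Lur'e
equations~\cite{Kalman} associated with~\eqref{eq:loop}. The next result solves
them.

\begin{lemma}\longthmtitle{Square-root solution}\label{lem:lure}
  Let $\bA_0$ be Hurwitz, let $\tilde{\bA}=\bA_0+\bv_1\bv_2^\top$, and suppose
  that $\bS$ is Hurwitz with $\bS^2=\bA_0\tilde{\bA}$. Then
  $\bN:=\bI+\bA_0^{-1}\bS$ is invertible. For $\bl^\top=\bv_2^\top\bN^{-1}$,
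  the solution $\bP$ of~\eqref{eq:P} satisfies~\eqref{eq:lure}, and
  $\bF:=\bA_0+\bv_1\bl^\top$ is Hurwitz.
\end{lemma}
\begin{proof}
  Let $\bH=\bI-\bA_0^{-1}\bS$, so that $\bN+\bH=2\bI$. Since
  $\bN\bS=\bS+\tilde{\bA}$ and $\bH\bS=\bS-\tilde{\bA}$, we have
  \begin{equation}\label{eq:NH}
    \bN\bS=\bA_0\bN+\bv_1\bv_2^\top,\quad
    \bA_0\bH+\bH\bS=-\bv_1\bv_2^\top .
  \end{equation}
  By Fact~\ref{fact:sylvester}, the second identity means that
  \begin{equation}\label{eq:H}
    \bH=\int_0^\infty e^{\bA_0t}\bv_1\bv_2^\top e^{\bS t}\,dt .
  \end{equation}

  Take any $\bl\in\real^n$ and $\kappa\in\real$ with
  $\bl^\top\bN=\kappa\bv_2^\top$. Let $\bP$ solve~\eqref{eq:P}, and put
  $\bq=\kappa\bl-\bP\bv_1$. By the first identity in~\eqref{eq:NH},
  \begin{equation*}
    \bA_0^\top(\bP\bN)+(\bP\bN)\bS
    =-\bl\bl^\top\bN+\bP\bv_1\bv_2^\top=-\bq\bv_2^\top .
  \end{equation*}
  Solve this for $\bP\bN$ by Fact~\ref{fact:sylvester}, and multiply by
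  $\bv_1^\top$:
  \begin{equation}\label{eq:swap}
    \bv_1^\top\bP\bN
    =\int_0^\infty\!\big(\bv_1^\top e^{\bA_0^\top t}\bq\big)\,
      \bv_2^\top e^{\bS t}\,dt
    =\bq^\top\bH .
  \end{equation}
  The last equality follows from~\eqref{eq:H}, because the scalar in
  parentheses equals its transpose $\bq^\top e^{\bA_0t}\bv_1$. Adding
  $\bv_1^\top\bP\bH$ to both sides yields
  \begin{equation}\label{eq:key}
    2\bv_1^\top\bP=\kappa\,\bl^\top\bH .
  \end{equation}

  We apply~\eqref{eq:key} twice. If $\bl^\top\bN=0$, take $\kappa=0$. Then
  $\int_0^\infty(\bl^\top e^{\bA_0t}\bv_1)^2\,dt=\bv_1^\top\bP\bv_1=0$, so
  $\bl^\top\bH=0$ by~\eqref{eq:H}, and $2\bl^\top=\bl^\top(\bN+\bH)=0$. Hence
  $\bN$ is invertible. Now take $\bl^\top=\bv_2^\top\bN^{-1}$ and $\kappa=1$.
  Then $2\bv_1^\top\bP=\bl^\top(2\bI-\bN)=2\bl^\top-\bv_2^\top$, which
  is~\eqref{eq:lure}. Finally, $\bF\bN=\bN\bS$ by~\eqref{eq:NH}, so $\bF$ is
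  similar to $\bS$ and is Hurwitz.
\end{proof}

\begin{remark}\longthmtitle{Related constructions}
  Eliminating $\bl$ from \eqref{eq:P}--\eqref{eq:lure} gives a Riccati
  equation, of which $\bP$ is the stabilizing solution. That solution is
  usually extracted from an invariant subspace of a $2n\times2n$ Hamiltonian
  matrix~\cite{Potter,Willems}. Here $\bS$ takes the place of the subspace, and
  $\bP$ is symmetric and semidefinite by definition. It is known that the
  Hamiltonian eigenvalue test can be halved in size for symmetric transfer
  functions~\cite{Semlyen}, and the transposition in~\eqref{eq:swap} is the
  device behind the cross Gramian of a single-input single-output
  system~\cite{Fernando}. We are not aware of an earlier appearance of the
  formula for $\bl$ or of the argument above. \demo
\end{remark}

\section{Stability of the Origin}\label{sec:stability}

\subsection{Global Exponential Stability}

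We can now solve Problem~\ref{prob:main} and prove the theorem.

\begin{theorem}\longthmtitle{GES~\cite[Theorem~6]{MMA}}\label{thm:ges}
  Let Assumption~\ref{as:standing} hold. Suppose that $\tilde{\bA}$ is Hurwitz
  and that no eigenvalue of $\bA_0\tilde{\bA}$ is real and negative. Then the
  origin is GES for~\eqref{eq:loop}.
\end{theorem}
\begin{proof}
  The product $\bA_0\tilde{\bA}$ is invertible, so Fact~\ref{fact:root}
  provides a Hurwitz square root $\bS$. Take $\bl,\bP,\bF$ from
  Lemma~\ref{lem:lure}. Let $\bQ\succ0$ solve $\bF^\top\bQ+\bQ\bF=-2\bI$
  (Fact~\ref{fact:sylvester}), and define
  \begin{equation}\label{eq:R}
    \mu=\norm{\bQ\bv_1}^2,\qquad \bR=\bQ+\mu\bP\succ0 .
  \end{equation}
  For any $\bx\in\real^n$ and $w\in\real$, put $\delta=w-\bl^\top\bx$ and
  $\bz=\bA_0\bx+\bv_1w=\bF\bx+\bv_1\delta$. By~\eqref{eq:P},
  \eqref{eq:lure}, and $\norm{\bx-\delta\bQ\bv_1}^2\ge0$,
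  \begin{align*}
    2\bx^\top\bP\bz&=-(\bl^\top\bx)^2+w(2\bl-\bv_2)^\top\bx\\
      &=-\delta^2+w(w-\bv_2^\top\bx),\\
    2\bx^\top\bQ\bz&=-2\norm{\bx}^2+2\delta\,\bx^\top\bQ\bv_1
      \le-\norm{\bx}^2+\mu\delta^2 .
  \end{align*}
  In the combination~\eqref{eq:R} the terms in $\delta^2$ cancel:
  \begin{equation}\label{eq:dissipation}
    2\bx^\top\bR(\bA_0\bx+\bv_1w)\le-\norm{\bx}^2+\mu\,w(w-\bv_2^\top\bx).
  \end{equation}
  In~\eqref{eq:loop}, $w=\min\{0,\bv_2^\top\bx+\alpha d\}$, so
  $w(w-\bv_2^\top\bx)=\alpha d\,w\le0$. Let $\lambda_-$ and $\lambda_+$ be the
  smallest and largest eigenvalues of $\bR$. Along every solution,
  $V=\bx^\top\bR\bx$ satisfies $\dot V\le-\norm{\bx}^2\le-V/\lambda_+$, and
  hence
  \begin{equation}\label{eq:rate}
    \norm{\bx(t)}\le\sqrt{\lambda_+/\lambda_-}\;
    e^{-t/(2\lambda_+)}\norm{\bx(0)}
  \end{equation}
  for all $t\ge0$ and $\bx(0)\in\real^n$.
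\end{proof}

\subsection{Common Lyapunov Function and Convergence}

The argument in~\cite{MMA} yields two further properties on its way to GES.
Both can be read off~\eqref{eq:dissipation}.

\begin{corollary}\longthmtitle{CQLF and convergence}\label{cor:cqlf}
  Under the hypotheses of Theorem~\ref{thm:ges}, the function
  $\bx^\top\bR\bx$ given by~\eqref{eq:R} is a CQLF for $\bA_0,\tilde{\bA}$.
  Moreover, the difference $\bx=\bx_1-\bx_2$ of any two solutions
  of~\eqref{eq:loop} satisfies~\eqref{eq:rate}.
\end{corollary}
\begin{proof}
  The last term in~\eqref{eq:dissipation} is nonpositive whenever
  $w=\tau\bv_2^\top\bx$ with $\tau\in[0,1]$. The values $\tau=0$ and $\tau=1$
  give the first claim. Since $\min\{0,\cdot\}$ is nondecreasing and
  $1$-Lipschitz, the difference of two solutions obeys
  $\dot{\bx}=\bA_0\bx+\bv_1w$ with $w$ of this form at each time. Thus
  $\dot V\le-\norm{\bx}^2$, and~\eqref{eq:rate} follows as before.
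\end{proof}

\begin{remark}\longthmtitle{The Shorten--Narendra theorem}
  The derivation of~\eqref{eq:dissipation} applies to arbitrary vectors
  $\bv_1,\bv_2$. It therefore proves the hard direction of the theorem
  in~\cite{SN,KN}: two Hurwitz matrices with a rank-one difference have a CQLF
  if their product has no negative real eigenvalues. The converse is standard.
  If $\bx^\top\bX\bx$ is a CQLF and $\bA_0\tilde{\bA}\by=\lambda\by$ with
  $\lambda<0$ and $\by\ne0$, then $\bz=\tilde{\bA}\by$ gives
  $\bz^\top\bX\bA_0\bz=\lambda\,\by^\top\bX\tilde{\bA}\by>0$, a contradiction.
  \demo
\end{remark}

\section{Example}\label{sec:example}

We carry out the construction for a double integrator with a position limit.
Let $\bA=[0,1;0,0]$, $\bB=[0;1]$, $\bc=[1;0]$, and $d>0$, so that $r=2$. With
$\bK=[1,1]$, $\alpha_1=1$, $\alpha_2=4$, and $\bG=1$, we get $\bv_1=[0;-1]$,
$\bv_2=[3;4]$, and
\begin{equation*}
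  \bA_0=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad
  \tilde{\bA}=\begin{bmatrix}0&1\\-4&-5\end{bmatrix}.
\end{equation*}
Both matrices are Hurwitz, and $\bA_0\tilde{\bA}=[-4,-5;4,4]$ has eigenvalues
$\pm2i$. In Lemma~\ref{lem:lure},
\begin{equation*}
  \bS=\frac12\begin{bmatrix}2&5\\-4&-6\end{bmatrix},\qquad
  \bN=\frac12\begin{bmatrix}4&1\\2&7\end{bmatrix},
\end{equation*}
which gives $\bl=[1;1]$ and $\bF=[0,1;-2,-2]$. The two Lyapunov equations have
the solutions
\begin{equation*}
  \bP=\frac12\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
  \bQ=\frac14\begin{bmatrix}10&2\\2&3\end{bmatrix},
\end{equation*}
and both sides of~\eqref{eq:lure} equal $[-1;-2]$. Then $\mu=13/16$ and
$\bR=\frac1{32}[93,29;29,50]$. In agreement with~\eqref{eq:dissipation},
\begin{align*}
  \bA_0^\top\bR+\bR\bA_0+\bI
    &=-\frac1{16}\begin{bmatrix}13&-7\\-7&5\end{bmatrix}\prec0,\\
  \tilde{\bA}^\top\bR+\bR\tilde{\bA}+\bI
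    &=-\frac1{16}\begin{bmatrix}100&126\\126&205\end{bmatrix}\prec0 .
\end{align*}

\section{Conclusions}

We have proved the stability theorem of~\cite{MMA}, under its original
hypotheses, with a Lyapunov function built from one matrix square root and two
Lyapunov equations. The eigenvalue condition on $\bA_0\tilde{\bA}$ is used only
to obtain the root. The transposition in~\eqref{eq:swap} relies on the two modes
differing by rank at most one, so the argument does not extend as it stands to
filters with several constraints.

\end{document}
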